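# Exact Worst-Case Bounds for the Smoothing Method of Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Zibulevsky's smoothing method of multipliers for sum-max problems. Its quadratic-logarithmic function turns out to be the quadratic augmented Lagrangian term averaged over the penalty parameter. This extends the method from a box of multipliers to any closed convex set $C$. With multipliers in the relative interior of $C$, the smoothing is twice continuously differentiable for boxes, simplices, balls and the semidefinite cone.

Suppose that the problem is convex, the subproblems are solved exactly, and the dual solution set is nonempty, at distance $R$ from the initial multipliers. Let $\sigma_k$ be the sum of the first $k$ smoothing parameters. We prove that the dual error is at most $R^2/(4\sigma_k)$. For nondecreasing parameters, the last primal iterate has duality gap at most $\operatorname{diam}(C)R/\sigma_k$ if $C$ is bounded, and constraint violation at most $R/\sigma_k$ if $C$ is a cone. None of the three constants can be reduced. The averaged function is the pointwise smallest smoothing for which the dual bound holds.

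## 1 Introduction

Our starting point is the sum-max problem

$$\min_{x\in\mathbb R^n}\ f(x)+\sum_{i=1}^m\max[\alpha_ih_i(x),\ \beta_ih_i(x)],\tag{1}$$

where $\alpha_i<\beta_i$, the functions $f,h_i$ are convex, and $h_i$ is affine if $\alpha_i<0$. It is the case $C=\prod_i[\alpha_i,\beta_i]$ of

$$\min_{x\in\mathbb R^n}\{F(x)=f(x)+r(h(x))\},\qquad r(t)=\sup_{w\in C}\langle t,w\rangle,\tag{2}$$

with $C\subset\mathbb R^m$ nonempty, closed and convex. Products of simplices give sums of maxima with any number of terms, and products of balls give sums of Euclidean norms. If $C$ is a cone, (2) is the problem of minimizing $f$ subject to $h(x)\in C^\circ$, the polar cone. This covers nonlinear and semidefinite programming.

Zibulevsky [14] solves (1) by a method of multipliers built on a quadratic-logarithmic smoothing of the maximum. His main result [14, Theorem 2] says that the dual values are nondecreasing and that accumulation points of the multipliers exist and are dual optimal. It gives no rate and no statement about the primal iterates.

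**Quadratic and nonquadratic augmented Lagrangians.** Write $c_j$ for the penalty parameters, $\sigma_k=c_0+\dots+c_{k-1}$, and $R$ for the initial distance to the dual solution set. The quadratic method of multipliers is the Euclidean proximal point algorithm applied to the dual [10], and its worst case is known exactly. Taylor, Hendrickx and Glineur [12, Theorem 4.1] sharpened Güler's estimate [6] of the dual error to $R^2/(4\sigma_k)$. Gu and Yang [5, Theorem 4.1] proved the bound $R/\sigma_k$ on the last subgradient, which controls the constraint violation. For inequalities and max-type terms, however, this augmented Lagrangian is not twice differentiable.

Nonquadratic methods, such as that of Ben-Tal and Zibulevsky [3], remove this defect, but their guarantees are less precise. Auslender, Teboulle and Ben-Tiba [2] proved convergence of the whole dual sequence for second order homogeneous kernels with a quadratic term; see [11] for related distances on boxes. Dual estimates of order $1/\sigma_k$ appear in [1]. Polyak and Griva [9] prove convergence and error estimates for nonlinear rescaling. For Bregman augmented Lagrangians, the global primal rates of Yan and He [13] and of Laude [8] concern averages of the iterates. Rates of order $k^{-2}$ are available for different algorithms, which use extrapolation; see for example [7].

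**Results.** We show that the method of [14] has the exact constants of the quadratic method, at the last iterate. For the primal bounds the parameters must be nondecreasing, as they are in [14]. The proof rests on an averaging formula for the smoothing function and works for every $C$. For $C=\mathbb R^m_+$ it covers the quadratic-logarithmic method of [3] with penalty parameters proportional to the multipliers. For the semidefinite cone it gives a twice differentiable method with the same bounds. We know of no earlier exact worst-case bounds for a nonquadratic, twice differentiable method of multipliers.

Theorem 1 contains the bounds. Theorem 2 shows that the smoothing function is extremal. Theorem 3 finds the asymptotic worst-case primal error for (1) from every interior starting point, when $m\ge2$ and $c_{k-1}/\sigma_k\to0$. Throughout, the subproblems are solved exactly, and the optional multiplier safeguards of [14] are not used.

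## 2 Smoothing the max-function by averaging

Let $P$ be the Euclidean projection onto $C$. For $\mu\in C$ and $\gamma>0$ put

$$r_\gamma(t;\mu)=\max_{w\in C}\Big\{\langle t,w\rangle-\frac{\|w-\mu\|^2}{2\gamma}\Big\}.\tag{3}$$

The maximizer is $P(\mu+\gamma t)$, and it is the gradient of $r_\gamma$ in $t$. The function $f(x)+r_\gamma(h(x);\mu)$ is the quadratic augmented Lagrangian with penalty parameter $\gamma$. For $c>0$ we define

$$\varphi(t;\mu,c)=\frac1{2c}\int_0^{2c}r_\gamma(t;\mu)\,d\gamma,\qquad
\nabla\varphi(t;\mu,c)=\frac1{2c}\int_0^{2c}P(\mu+\gamma t)\,d\gamma.\tag{4}$$

Chen and Mangasarian [4] smooth by averaging over shifts of the argument. Here the average is over the penalty parameter. The following properties are immediate:

- ($\varphi$1) $\varphi$ is convex in $t$, and $\nabla\varphi$ is $c$-Lipschitz with values in $C$.
- ($\varphi$2) $\varphi(0;\mu,c)=0$ and $\nabla\varphi(0;\mu,c)=\mu$.
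- ($\varphi$3) $\langle t,\mu\rangle\le\varphi(t;\mu,c)\le r(t)$.
- ($\varphi$4) If $\mu\in\operatorname{ri}C$, then $\nabla\varphi\in\operatorname{ri}C$, since $P(\mu+\gamma t)\in\operatorname{ri}C$ for small $\gamma$.
- ($\varphi$5) For a product of sets, $\varphi$ is the sum of the functions of the factors.

For $C=[\alpha,\beta]$, integration in (4) gives

$$\varphi'(t;\mu,c)=\begin{cases}
\alpha-\dfrac{(\mu-\alpha)^2}{4ct},& t<\dfrac{\alpha-\mu}{2c},\\[2mm]
\mu+ct,&\dfrac{\alpha-\mu}{2c}\le t\le\dfrac{\beta-\mu}{2c},\\[2mm]
\beta-\dfrac{(\beta-\mu)^2}{4ct},& t>\dfrac{\beta-\mu}{2c}.
\end{cases}\tag{5}$$

This is formula (70) of [14]. Both functions vanish at $0$, so *for an interval, (4) is exactly the quadratic-logarithmic function of [14].* For other sets, evaluating (4) may require a one-dimensional quadrature.

**Proposition 1.** *Let $C$ be a product of intervals, standard simplices, Euclidean balls and cones of positive semidefinite matrices, and let $\mu\in\operatorname{ri}C$. Then $\varphi(\cdot;\mu,c)$ is twice continuously differentiable.*

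**Proof.** By ($\varphi$5) it suffices to treat one factor. In each case $P(y)$ is continuously differentiable off the zero set of a polynomial that does not vanish at $\mu$:

- For an interval, take the product of the factors $y-\alpha$, $y-\beta$ at its finite ends.
- For the unit ball, take $\|y\|^2-1$.
- For the semidefinite cone, take $\det y$.
- For the simplex, $P(y)_i=\max(y_i-\tau,0)$ with a threshold $\tau=\tau(y)$, and $P$ is locally affine unless some $y_i=\tau$. Take the product of $\sum_{j\in S}(y_j-y_i)-1$ over nonempty $S$ and $i\notin S$. Every factor is negative at $\mu$.

Hence, for each $t$, the point $\mu+\gamma t$ avoids the zero set for all but finitely many $\gamma$. Since $P$ is 1-Lipschitz, dominated convergence shows that $\nabla^2\varphi=\frac1{2c}\int_0^{2c}\gamma P'(\mu+\gamma t)\,d\gamma$ exists and is continuous in $t$. □

## 3 Lagrangian, Augmented Lagrangian and Duality

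For $u\in C$ let

$$L(x,u)=f(x)+\langle u,h(x)\rangle,\qquad M(x,u,c)=f(x)+\varphi(h(x);u,c).$$

We assume throughout that $f$ and $h$ are finite and continuous, and that $L(\cdot,u)$ is convex for every $u\in C$. This holds for (1). Differentiability of the data is not needed.

The dual function $G(u)=\inf_xL(x,u)$ is concave and upper semicontinuous on $C$. Since $F(x)=\sup_{u\in C}L(x,u)$, we have

$$G^*:=\sup_CG\ \le\ F^*:=\inf F.$$

Let $U^*$ be the set of maximizers of $G$ over $C$. It is closed, and it is nonempty if $C$ is bounded.

**Lemma 1.** *If $C$ is bounded and $F$ has a nonempty bounded set of minimizers, then $M(\cdot,u,c)$ attains its minimum.*

**Proof.** Let $D=\operatorname{diam}C$ and $0<\varepsilon<1$. In (4), use $r_\gamma\ge\langle t,u\rangle$ for $\gamma\le2c\varepsilon$ and $r_\gamma\ge r-D^2/(2\gamma)$ otherwise. This gives

$$M\ge\varepsilon L+(1-\varepsilon)F-D^2/(4c\varepsilon).$$

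The convex function $F$ grows at least linearly, and $L(\cdot,u)$ has an affine minorant. So the right side is coercive for small $\varepsilon$. □

## 4 The Method of Multipliers

Given $u^0\in C$ and parameters $c_k>0$, iteration $k=0,1,\dots$ has two steps.

1. Minimize the augmented Lagrangian:
$$x^{k+1}\in\arg\min_xM(x,u^k,c_k).\tag{6}$$
2. Update the multipliers:
$$u^{k+1}=\nabla\varphi(h(x^{k+1});u^k,c_k).\tag{7}$$

We assume that the minima in (6) are attained; any minimizer may be chosen. For problem (1) this is the method of [14]. We write

$$h^k=h(x^k),\qquad q^k=\frac{u^k-u^{k-1}}{c_{k-1}},\qquad\sigma_k=\sum_{j<k}c_j,\qquad R=\operatorname{dist}(u^0,U^*).$$

## 5 Convergence of the Dual Proximal Point Algorithm and of the Primal Iterates

The proofs for this section are in Appendix A, except that of Lemma 2, which is in Appendix B. The first statement extends [14, Propositions 1 and 2].

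**Proposition 2.** *For $k\ge1$ we have $G(u^k)=L(x^k,u^k)$. Consequently*

$$G(v)\le L(x^k,v)=G(u^k)+\langle h^k,v-u^k\rangle\qquad\text{for all }v\in C.\tag{8}$$

By (7) and (8), $u^{k+1}$ maximizes $G(u)-\varphi^*(u;u^k,c_k)$ over $C$, where $\varphi^*$ is the conjugate in the first argument. For a box, this is the proximal point algorithm of [14]. We shall not need $\varphi^*$, because the following lemma carries all the required information.

**Lemma 2 [one update].** *Let $\lambda=\nabla\varphi(t;\mu,c)$. Then*

$$\|\lambda-\mu\|^2\le c\langle t,\lambda-\mu\rangle,\tag{9}$$

$$\langle t,\lambda\rangle=r_{2c}(t;\mu),\tag{10}$$

*and for all $v\in C$ and $\theta\in[0,1]$,*

$$2(1+\theta)\,c\langle t,v-\lambda\rangle+(1-\theta^2)\|v-\lambda\|^2\le\|v-\mu\|^2.\tag{11}$$

The case $\theta=0$ of (11) is a Euclidean three-point inequality of the type used in [1, 2]. The exact constants need the whole range of $\theta$. The case $\theta=1$ reads

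$$4c\langle t,v-\lambda\rangle\le\|v-\mu\|^2\qquad\text{for all }v\in C.\tag{12}$$

**Lemma 3.** *Let $\lambda=\nabla\varphi(t;\mu,c)$, and let $v\in C$ satisfy $\langle t,v-\lambda\rangle\ge0$. Then $c\langle t,w-\lambda\rangle\le\|v-\mu\|\,\|w-\mu\|$ for all $w\in C$.*

**Lemma 4 [monotonicity].** *For $k\ge0$,*

$$G(u^{k+1})\ge G(u^k)+c_k\|q^{k+1}\|^2.\tag{13}$$

*If $k\ge1$ and $c_k\ge c_{k-1}$, then $\|q^{k+1}\|\le\|q^k\|$.*

**Theorem 1 [convergence and worst-case bounds].** *Let $U^*$ be nonempty, and let $x^k,u^k$ be generated by (6)–(7).*

*(a) For any positive parameters, $G(u^k)$ is nondecreasing, $\|u^k-u^*\|$ is nonincreasing for each $u^*\in U^*$, and*

$$G^*-G(u^k)\le\frac{R^2}{4\sigma_k}\qquad(k\ge1).\tag{14}$$

*If $\sigma_k\to\infty$, the whole sequence $u^k$ converges to a point of $U^*$.*

*(b) If $k\ge1$ and $c_0\le\dots\le c_{k-1}$, then*

$$L(x^k,w)-G(u^k)\le\frac{R\,\|w-u^{k-1}\|}{\sigma_k}\qquad\text{for all }w\in C.\tag{15}$$

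**Corollary 1.** *Let the hypotheses of Theorem 1(b) hold.*

*(a) If $C$ is bounded, with diameter $D$, then*

$$F(x^k)-F^*\le F(x^k)-G(u^k)\le\frac{DR}{\sigma_k}.\tag{16}$$

*For problem (1), $D=\|\beta-\alpha\|$.*

*(b) If $C$ is a cone and $u^*$ is the point of $U^*$ nearest to $u^0$, then*

$$\operatorname{dist}(h(x^k),C^\circ)\le\frac R{\sigma_k},\qquad|f(x^k)-G^*|\le\frac{(\|u^*\|+R)R}{\sigma_k}.\tag{17}$$

In (17), $G^*$ is the primal optimal value whenever there is no duality gap. For bounded $C$ and nondecreasing parameters, (16) shows that every accumulation point of $x^k$ solves (2). We do not claim that the sequence $x^k$ itself converges.

The next result shows that $\varphi$ cannot be lowered anywhere without losing (14), already at $k=1$.

**Theorem 2 [extremality].** *Fix $\mu\in C$ and $c>0$. Let $\hat\varphi:\mathbb R^m\to\mathbb R$ be convex and differentiable, with $\hat\varphi(0)=0$ and gradient in $C$. Perform one iteration from $u^0=\mu$ with $\hat\varphi$ in place of $\varphi(\cdot;\mu,c)$. Suppose that $G^*-G(u^1)\le R^2/(4c)$ for every problem (2) with $U^*\ne\emptyset$ and every minimizer $x^1$. Then $\hat\varphi\ge\varphi(\cdot;\mu,c)$ everywhere.*

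## 6 Worst-Case Examples

All examples have $n=m$ and $h(x)=x$. Then $t$ solves (6) exactly when $-\nabla\varphi(t;u^k,c_k)\in\partial f(t)$. We also use the following consequence of (4):

$$\nabla\varphi(t;\mu,c)=\mu+ct\qquad\text{if }\mu+2ct\in C.\tag{18}$$

If $\mu+2ct\in\operatorname{int}C$, then $\varphi$ is a strongly convex quadratic near $t$, so a minimizer found at $t$ is unique.

### 6.1 The constants

For $p,p'\in C$ and $t\in\mathbb R^m$, consider

$$f(x)=\max\{\langle p,t-x\rangle,\ \langle p',t-x\rangle\}.\tag{19}$$

Here $\partial f(t)=-[p,p']$. The dual function is $G(u)=\langle t,u\rangle$ on the segment $[p,p']$ and $-\infty$ elsewhere.

**Proposition 3.** *Fix $k\ge1$ and positive parameters. Equality is attained in (14) for every $C$ and every $u^0\in\operatorname{int}C$. Equality is attained in the first bound of (17) for $C=[0,\infty)$. For every bounded $C$ with nonempty interior, the supremum of $\sigma_k(F(x^k)-F^*)/(DR)$ over problems and starting points is at least $1$.*

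**Proof.** Take $u^0\in\operatorname{int}C$ and $t\neq0$ with $u^0+2\sigma_kt\in\operatorname{int}C$. In (19) put $p=u^0$ and $p'=u^0+s\sigma_kt$, where $s\in\{1,2\}$. Then $U^*=\{p'\}$ and $R=s\sigma_k\|t\|$. By (18), $x^j=t$ and $u^j=u^0+\sigma_jt$ for $1\le j\le k$.

For $s=2$ we get $G^*-G(u^k)=\sigma_k\|t\|^2=R^2/(4\sigma_k)$.

Now let $s=1$. If $C=[0,\infty)$ and $t>0$, the constraint violation is $t=R/\sigma_k$. If $C$ is bounded, then $F^*\le F(0)=\langle t,p'\rangle$, so $F(x^k)-F^*\ge r(t)-\langle t,p'\rangle$. Choose $a,a'\in C$ at distance $D$, and let $t=\varepsilon(a'-a)$. The ratio in the statement is then at least $\langle a'-a,a'-p'\rangle/D^2$. This tends to $1$ as $\varepsilon\to0$ and then $u^0\to a$. □

### 6.2 A fixed starting point

The last example moves $u^0$ towards the boundary. For problem (1), the bound (16) is also asymptotically exact from any fixed interior start.

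**Theorem 3.** *Let $C=\prod_{i=1}^m[\alpha_i,\beta_i]$ with $m\ge2$, let $u^0\in\operatorname{int}C$, and put $R_{\max}=\max_{w\in C}\|w-u^0\|$. Let the parameters be nondecreasing, with $c_{k-1}/\sigma_k\to0$. Let $W_k$ be the supremum of $F(x^k)-F^*$ over all problems (1) with this box and all runs of the method from $u^0$. Then*

$$\lim_{k\to\infty}\sigma_kW_k=D\,R_{\max}.$$

For example, take the objective $f(x)+\|h(x)\|_1$ with affine $h$ and $m\ge2$, zero initial multipliers, and a constant parameter $c$. The worst-case error after $k$ iterations is at most $2m/(ck)$, and is asymptotic to this value. The proof of Theorem 3 is in Appendix A.

### 6.3 A decreasing parameter

The monotonicity of the parameters cannot be dropped from Theorem 1(b). Let $C=[0,1]^2$, $u^0=(\frac12,\frac12)$, $S\ge1$, $d=1/(16S)$, $c_0=1$ and $c_1=d/S$. By (5), the points $x^1=(-S,0)$ and $x^2=(-S/2,S/2)$ produce

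$$u^1=(d,\tfrac12),\qquad u^2=(\tfrac d2,\tfrac12+\tfrac d2).$$

Let $f(x)=\max\{-\langle u^1,x\rangle,\ \frac1{32}-\langle u^2,x\rangle\}$. Both pieces are active at $x^1$ and at $x^2$, so these points solve (6). They are the only solutions, because (5) is strictly increasing when $\alpha<\mu<\beta$. Finally,

$$F(x^2)-F^*\ge F(x^2)-F(0)=S/4.$$

This is arbitrarily large, whereas $DR/\sigma_2\le1$.

**Smooth data.** The examples behind Proposition 3, Theorem 3 and Section 6.3 have polyhedral $f$ and unique subproblem minimizers. Replace the maximum in $f$ by its log-sum-exp approximation, which is analytic and converges to it uniformly. Then $F$ and $G$ converge uniformly, and the domain of $G$ is unchanged.

If finite convex functions converge locally uniformly to one with a unique minimizer, their minimizers eventually exist and converge to it. By induction, the first $k$ iterates converge, and so do $F(x^k)$ and $G(u^k)=L(x^k,u^k)$. In Proposition 3, $R$ also converges, since $U^*$ is a single point. Thus the suprema are the same for the smooth problems considered in [14].

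## 7 Conclusions

The quadratic-logarithmic function is an average of quadratic augmented Lagrangian terms, and this description makes sense for any closed convex set of multipliers. With exact subproblem solutions and nondecreasing parameters, the resulting method has the same worst-case dual error and constraint violation as the quadratic method. On the sets of Proposition 1, second-order smoothness therefore costs nothing in these bounds. Inexact minimization is not treated here.

## Appendix A

**Proof of Proposition 2.** Fix $x$. For $0<s\le1$ let $x_s=x^k+s(x-x^k)$ and $u_s=\nabla\varphi(h(x_s);u^{k-1},c_{k-1})\in C$. By (6), the convexity of $\varphi$, and the convexity of $L(\cdot,u_s)$,

$$\begin{aligned}0&\le M(x_s,u^{k-1},c_{k-1})-M(x^k,u^{k-1},c_{k-1})\\&\le L(x_s,u_s)-L(x^k,u_s)\le s\,[L(x,u_s)-L(x^k,u_s)].\end{aligned}$$

Divide by $s$ and let $s\to0$. Since $u_s\to u^k$, we obtain $L(x,u^k)\ge L(x^k,u^k)$. □

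**Proof of Lemma 3.** If $\|w-\mu\|\le\|v-\mu\|$, apply (12) to $w$. Otherwise apply (12) to $(1-s)v+sw$ with $0<s\le1$. This gives

$$4sc\langle t,w-\lambda\rangle\le(\|v-\mu\|+s\|w-\mu\|)^2.$$

Take $s=\|v-\mu\|/\|w-\mu\|$ if $v\ne\mu$, and let $s\to0$ if $v=\mu$. □

**Proof of Lemma 4.** By (9), $\|q^{k+1}\|^2\le\langle h^{k+1},q^{k+1}\rangle$. Together with (8) at index $k+1$ and $v=u^k$, this gives (13).

Let $k\ge1$. Adding the inequalities (8) between $u^k$ and $u^{k+1}$ gives $\langle h^{k+1},q^{k+1}\rangle\le\langle h^k,q^{k+1}\rangle$. If $c_{k-1}\le c_k$, the point $v=u^k+c_{k-1}q^{k+1}$ lies in $[u^k,u^{k+1}]\subset C$. Apply (12) to this point and the update $u^{k-1}\mapsto u^k$. We get

$$4\|q^{k+1}\|^2\le4\langle h^k,q^{k+1}\rangle\le\|q^k+q^{k+1}\|^2.$$

Hence $2\|q^{k+1}\|\le\|q^k\|+\|q^{k+1}\|$. □

**Proof of Theorem 1.** Fix $u^*\in U^*$ and put $e_j=G^*-G(u^j)$. By (8),

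$$0\le e_j\le\langle h^j,u^*-u^j\rangle\qquad(j\ge1).\tag{20}$$

*(a)* The monotonicity claims follow from (13), and from (11) with $\theta=0$ and (20).

To prove (14) we use a potential whose weights come from the Euclidean certificate of [12]. Fix $k$. For $0\le j\le k$ put

$$S_j=2\sigma_k-\sigma_j,\qquad a_j=\frac{\sigma_j}{S_j},\qquad b_j=\frac{\sigma_k-\sigma_j}{S_j^2},\qquad E_j=a_je_j+b_j\|u^j-u^*\|^2.$$

The term $a_0e_0$ is read as zero, even if $e_0=\infty$. Then $E_0=\|u^0-u^*\|^2/(4\sigma_k)$ and $E_k=e_k$.

Fix $j<k$, and write $c=c_j$, $\theta=c/S_{j+1}\in(0,1]$ and $\nu=a_j/c+b_j$. Substituting $S_{j+1}=S_j-c$ gives

$$\frac{a_{j+1}-a_j}{c}-2b_j=2\theta\nu,\qquad b_j-b_{j+1}=\theta^2\nu.\tag{21}$$

Let

$$X=c\langle h^{j+1},u^*-u^{j+1}\rangle,\qquad Y=\|u^*-u^{j+1}\|^2,\qquad K=2\theta X-\theta^2Y.$$

By (20) and (11),

$$ce_{j+1}\le X,\qquad\|u^j-u^*\|^2\ge2X+Y+K.$$

Applying (12) to $v=u^{j+1}+\theta(u^*-u^{j+1})$ gives $4\theta X\le2\|u^{j+1}-u^j\|^2+2\theta^2Y$. With (13), this yields

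$$c(e_j-e_{j+1})\ge\|u^{j+1}-u^j\|^2\ge K.$$

Combining these three estimates and using (21),

$$\begin{aligned}E_{j+1}-E_j&\le\frac{a_{j+1}-a_j}{c}X-\frac{a_j}cK+b_{j+1}Y-b_j(2X+Y+K)\\&=\nu\,(2\theta X-\theta^2Y-K)=0.\end{aligned}$$

So $E_k\le E_0$. Taking $u^*$ nearest to $u^0$ proves (14).

The sequence $u^k$ is bounded. If $\sigma_k\to\infty$, then (14) and upper semicontinuity show that it has an accumulation point $\bar u\in U^*$. Since $\|u^k-\bar u\|$ is nonincreasing, $u^k\to\bar u$.

*(b)* The left side of (15) equals $\langle h^k,w-u^k\rangle$, and we may assume it is positive. Then $w\ne u^{k-1}$ by (12). Put

$$\rho=\frac{\langle h^k,w-u^k\rangle}{\|w-u^{k-1}\|}.$$

Apply Lemma 3 to the last update, first with $v=u^k$ and then with $v=u^*$, which is allowed by (20). We obtain

$$\rho\le\|q^k\|,\qquad c_{k-1}\rho\le\|u^{k-1}-u^*\|.\tag{22}$$

By Lemma 4, $\|q^j\|\ge\rho$ for $1\le j\le k$. Write $T_j=\sigma_k-\sigma_j$. Summing (13) from $j$ to $k-1$ and using (20),

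$$\langle h^j,u^*-u^j\rangle\ge e_j\ge T_j\rho^2\qquad(1\le j\le k-1).\tag{23}$$

We show by backward induction that $\|u^j-u^*\|\ge T_j\rho$ for $j=k-1,\dots,0$. The case $j=k-1$ is in (22). Suppose the claim holds for some $j\ge1$, and put $c=c_{j-1}$. Since $T_j\ge c_j\ge c$, we may take $\theta=c/T_j$ in (11). By (23),

$$\|u^{j-1}-u^*\|^2\ge2(1+\theta)cT_j\rho^2+(1-\theta^2)T_j^2\rho^2=(T_j+c)^2\rho^2=T_{j-1}^2\rho^2.$$

At $j=0$, with $u^*$ nearest to $u^0$, the claim reads $R\ge\sigma_k\rho$. This is (15). □

**Proof of Corollary 1.** For (a), maximize (15) over $w$ and use $G(u^k)\le F^*$.

For (b), replace $w$ by $sw$ in (15), divide by $s$, and let $s\to\infty$. This gives $\langle h^k,w\rangle\le R\|w\|/\sigma_k$ for all $w\in C$. The first bound follows, because

$$\operatorname{dist}(h^k,C^\circ)=\max\{\langle h^k,w\rangle:\ w\in C,\ \|w\|\le1\}.$$

Taking $w=0$ in (15) gives $f(x^k)-G^*\le R\|u^{k-1}\|/\sigma_k$, and $\|u^{k-1}\|\le\|u^*\|+R$ by Theorem 1(a). In the other direction,

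$$G^*\le f(x^k)+\langle u^*,h^k\rangle\le f(x^k)+\|u^*\|R/\sigma_k.\qquad\square$$

**Proof of Theorem 2.** Fix $t$ and let $\lambda=\nabla\hat\varphi(t)$. Suppose $w\in C$ satisfies $\langle t,w-\lambda\rangle>0$. Take $h(x)=x$ and the function (19) with $p=\lambda$, $p'=w$. Then $x^1=t$ is a minimizer, $u^1=\lambda$ and $U^*=\{w\}$. The hypothesis gives

$$\langle t,w-\lambda\rangle\le\|w-\mu\|^2/(4c).$$

This inequality is trivial for all other $w\in C$. By (3) and (10), therefore,

$$\langle t,\nabla\hat\varphi(t)\rangle\ge r_{2c}(t;\mu)=\langle t,\nabla\varphi(t;\mu,c)\rangle\qquad\text{for all }t.$$

Both functions vanish at $0$, so integration along rays completes the proof. □

**Proof of Theorem 3.** Since $R\le R_{\max}$, (16) gives $\sigma_kW_k\le DR_{\max}$. For the lower bound we make the multipliers travel almost to a vertex and then change direction with little loss of speed.

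Let $a$ be a vertex farthest from $u^0$, and $a'$ the opposite vertex. Fix $\xi\in(0,1)$ and an integer $\ell\ge4$. Put $\vartheta=\pi/(\ell-1)$ and $\kappa=\cos^2\vartheta$. Since $m\ge2$, there are unit vectors $d_1,\dots,d_\ell$ with consecutive angles at most $\vartheta$ and

$$d_1=(a-u^0)/R_{\max},\qquad d_\ell=(a'-a)/D.$$

Put $z_j=\xi R_{\max}\kappa^{j-1}d_j$. Since $\kappa<\cos\vartheta$, we have $\langle z_{j+1},z_{j+1}-z_j\rangle<0$.

Choose positive weights $\tau_1,\dots,\tau_\ell$ with sum $1$ and $\tau_{j+1}=\eta\tau_j$. Let $p_j=u^0+\sum_{i\le j}\tau_iz_i$, so that $p_0=u^0$. As $\eta\to0$, the points $p_1,\dots,p_\ell$ tend to $u^0+\xi(a-u^0)\in\operatorname{int}C$. Thus, for small $\eta$, all $p_j$ lie in $\operatorname{int}C$, and

$$\sum_{i=j+1}^{j'}\tau_i\langle z_i,z_i-z_j\rangle<0\qquad(1\le j<j'\le\ell),\tag{24}$$

because the first term dominates. Both properties survive small changes of the weights.

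We have $\max_{i<k}c_i/\sigma_k\to0$. For large $k$ we can therefore split the $k$ iterations into $\ell$ nonempty consecutive blocks whose parameter sums, divided by $\sigma_k$, tend to $\tau_1,\dots,\tau_\ell$. Use these quotients as the weights from now on. Define $h(x)=x$ and

$$f(x)=\max_{0\le i\le\ell}\{\Gamma_i-\langle p_i,x\rangle\},\qquad\Gamma_i=\frac1{\sigma_k}\sum_{j\le i}\tau_j\|z_j\|^2.$$

At $x=z_j/\sigma_k$, piece $i$ minus piece $i-1$ equals $\tau_i\langle z_i,z_i-z_j\rangle/\sigma_k$. This is nonnegative for $i<j$, since $\|z_i\|\ge\|z_j\|$, and it is zero for $i=j$. Together with (24), this shows that pieces $j-1$ and $j$ are both active. Hence

$$-[p_{j-1},p_j]\subset\partial f(z_j/\sigma_k).$$

For large $k$, the polygon through the $p_j$ stays a fixed distance inside $C$, while the vectors $c_iz_j/\sigma_k$ tend to zero. So (18) applies at every iteration. By induction, throughout block $j$ the primal iterate is $z_j/\sigma_k$, and the multipliers move along the segment from $p_{j-1}$ to $p_j$.

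In particular, $x^k=z_\ell/\sigma_k$. Since $F^*\le F(0)=\Gamma_\ell$,

$$\sigma_kW_k\ge r(z_\ell)-\langle p_\ell,z_\ell\rangle\ge\langle z_\ell,a'-p_\ell\rangle.$$

Let $k\to\infty$, then $\eta\to0$, then $\xi\to1$. This gives $\liminf_k\sigma_kW_k\ge\kappa^{\ell-1}DR_{\max}$. Finally, $\kappa^{\ell-1}\to1$ as $\ell\to\infty$. □

## Appendix B

**Proof of Lemma 2.** Translating $C$ and replacing $t$ by $ct$, we may assume $\mu=0$ and $c=1$. Put

$$p(\gamma)=P(\gamma t),\qquad\Psi(\gamma)=r_\gamma(t;0)=\langle t,p\rangle-\frac{\|p\|^2}{2\gamma}.$$

Then $\lambda=\frac12\int_0^2p\,d\gamma$. Also $\|p\|\le\gamma\|t\|$ and $0\le\Psi\le\gamma\|t\|^2/2$, so all integrands below are bounded. The projection inequality $\langle\gamma t-p,v-p\rangle\le0$ can be written as

$$\langle t,v\rangle\le\Psi(\gamma)+\frac{2\langle p,v\rangle-\|p\|^2}{2\gamma}\qquad(v\in C).\tag{25}$$

*Proof of (9).* With $v=0$, the projection inequality gives $\|p\|^2\le\gamma\langle t,p\rangle$. By Cauchy–Schwarz,

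$$\|\lambda\|^2\le\Big(\frac12\int_0^2\gamma\,d\gamma\Big)\Big(\frac12\int_0^2\frac{\|p\|^2}\gamma\,d\gamma\Big)\le\langle t,\lambda\rangle.$$

*Proof of (10).* The maximizer in (3) is unique and continuous in $\gamma$. The envelope theorem therefore gives $\Psi'=\|p\|^2/(2\gamma^2)$. Hence $(\gamma\Psi)'=\langle t,p\rangle$, and integration over $[0,2]$ gives $\langle t,\lambda\rangle=\Psi(2)$.

*Proof of (11).* By continuity we may assume $0<\theta<1$. Put $V=1+1/\theta>2$, and define on $[0,2]$

$$N(\gamma)=\frac{(V-2)\gamma^2}{4(V-\gamma)},\qquad\omega(\gamma)=\frac{N'}\gamma+\frac N{\gamma^2}.$$

Then $N(0)=0$ and $N(2)=1$. Differentiation gives

$$\frac{N'}\gamma=\frac{(V-2)(2V-\gamma)}{4(V-\gamma)^2}>0,\qquad\omega=\frac{(V-2)(3V-2\gamma)}{4(V-\gamma)^2},\qquad\frac{VN'}\gamma-\gamma\omega=\frac{V-2}2.\tag{26}$$

Multiply (25) by $2N'$ and integrate over $[0,2]$. Integration by parts and (10) give $\int N'\Psi=\langle t,\lambda\rangle-\int N\|p\|^2/(2\gamma^2)$. Therefore

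$$2\langle t,v-\lambda\rangle\le\int_0^2\Big[\frac{2N'}\gamma\langle p,v\rangle-\omega\|p\|^2\Big]d\gamma.\tag{27}$$

Write $v=Vz$ and $p(\gamma)=\gamma z+y(\gamma)$. Let $\bar y=\frac12\int_0^2y\,d\gamma$, so that $\lambda=z+\bar y$. By the last identity in (26), the integrand in (27) equals

$$\Big(VN'+\frac{(V-2)\gamma}2\Big)\|z\|^2+(V-2)\langle y,z\rangle-\omega\|y\|^2.$$

Thus

$$2\langle t,v-\lambda\rangle\le2(V-1)\|z\|^2+2(V-2)\langle\bar y,z\rangle-\int_0^2\omega\|y\|^2d\gamma.\tag{28}$$

Since $3V-2\gamma\ge2(V-\gamma)$, we have

$$\int_0^2\frac{d\gamma}\omega\le\frac2{V-2}\int_0^2(V-\gamma)\,d\gamma=\frac{4(V-1)}{V-2}=\frac4{1-\theta}.$$

By Cauchy–Schwarz, $\int_0^2\omega\|y\|^2d\gamma\ge(1-\theta)\|\bar y\|^2$. On the other hand, $v-\lambda=(V-1)z-\bar y$, so

$$(1-\theta)\|v-\lambda\|^2=(V-2)(V-1)\|z\|^2-2(V-2)\langle\bar y,z\rangle+(1-\theta)\|\bar y\|^2.$$

Adding this to (28) gives

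$$2\langle t,v-\lambda\rangle+(1-\theta)\|v-\lambda\|^2\le V(V-1)\|z\|^2=\frac{\|v\|^2}{1+\theta},$$

which is (11). □
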